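# Which Attributes Should Be Protected? Influence Inequalities on Principal Strata

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prediction is counterfactually fair on the principal strata if changing a protected attribute does not change the prediction for individuals whose outcome stays the same. This criterion was introduced to decide which attributes deserve protection, and it has been studied for one attribute at a time. We determine when many attributes, each innocuous on its own, can together produce unfairness. The attributes are independently randomized, and the outcome is binary and monotone. Suppose that the single-attribute unfairness of a prediction rule sums to at most $B\ge1$. We prove that, after a change of probability $\varepsilon$, the rule is exactly fair with respect to all attributes jointly, outside a list whose length does not depend on the number of attributes. The list can be read from the rule alone. For uniform binary attributes its length is $\exp\{O(B\varepsilon^{-2}\log(1/\varepsilon))\}$, and length $\exp\{\Omega(B\varepsilon^{-2})\}$ is necessary. We also show that an imperfect, nonconstant monotone rule with $d$ attributes has unfairness of order at least $(\log d)/d$ for some attribute. These results come from one inequality, which extends the theorems of Kahn–Kalai–Linial, Friedgut and Eldan–Gross to increasing subsets of product spaces.

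## 1 INTRODUCTION

Predictions used in insurance, lending and hiring depend on many attributes of a person, while a fairness audit usually examines a few. Chouldechova and Roth [2020] ask how those few should be chosen, and whether attributes that look harmless separately can together define a group in need of protection. For association-based criteria, fairness for each attribute does not imply fairness for their combinations [Kearns et al., 2018].

The manuscript *Counterfactual Fairness Using Principal Stratification* [CFPS] approaches this question causally; see also Li et al. [2025]. Using principal stratification [Frangakis and Rubin, 2002], it imposes the counterfactual fairness of Kusner et al. [2017] only where the attribute does not affect the outcome. A life insurer, for example, may react to an attribute that changes whether an applicant lives past 65. Because legitimate effects are exempt, every attribute becomes a candidate for protection. CFPS treats one binary attribute and leaves general attributes open.

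With several attributes the exemption causes a difficulty. For ordinary counterfactual fairness, one can pass between two profiles by changing one attribute at a time and adding up the effects. Under principal stratification, the two profiles may have the same outcome while the intermediate ones do not. The single steps are then exempt although the joint change is not.

We resolve this difficulty for monotone outcomes. Theorem 1 shows that joint unfairness is at most the sum of the single-attribute terms. Theorem 2, our main inequality, shows that it is much smaller when this sum is spread over many weak attributes. Theorems 3 and 4 deduce which attributes need protection and how many there can be, up to a factor $\log(1/\varepsilon)$ in the exponent. Corollary 2 is a quantitative impossibility result in the spirit of Kleinberg et al. [2017].

The closest mathematical work concerns increasing subsets of the uniform cube. There, Ding and Mossel [2014] and Fei and Ferreira Pinto [2025] prove isoperimetric and Poincaré inequalities that give the linear bound of Theorem 1 up to a constant. Its square-root bound can be obtained there by inserting the directed inequality of Khot et al. [2018] and Pallavoor et al. [2022] into the argument of Ding and Mossel.

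Theorems 2–4 go beyond these results. They are counterparts of the theorems of Kahn, Kalai and Linial [1988] (KKL), Friedgut [1998], and Eldan and Gross [2022]. To our knowledge, no such counterparts were known on increasing sets, and both standard routes to them are closed. The directed KKL and Eldan–Gross inequalities are false [Dubroff et al., 2022], and dense increasing sets satisfy no dimension-free logarithmic Sobolev inequality [Santos et al., 2026].

We instead follow the correlation between the two prediction classes within an outcome stratum as noise is added. The semigroup tools come from Ledoux [1994], Cordero-Erausquin and Ledoux [2012], and Keller et al. [2014]. Chen [2026] uses hypercontractivity of the ambient cube in a related way to prove the Ding–Mossel mixing conjecture.

## 2 FAIRNESS FOR MANY ATTRIBUTES USING PRINCIPAL STRATIFICATION

Let $\Omega=\Omega_1\times\cdots\times\Omega_d$ be the set of attribute profiles, where each $\Omega_j$ is finite with at least two elements. Write $[d]=\{1,\dots,d\}$. An individual is described by the binary potential outcomes and predictions
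$$U=\{Y(a),S(a)\}_{a\in\Omega},$$
and $U$ may have any distribution. We write $S=h(A)$ when $S(a)=h(a)$ for a fixed rule $h$. Logarithms are natural. The following two assumptions are in force in all results.

**Assumption 1** *The profile $A$ is independent of $U$ and has a product law $\mu=\mu_1\otimes\cdots\otimes\mu_d$ with full support.*

Let $p\le1/2$ be the smallest probability that any $\mu_j$ gives to a value, and put $L=\log(1/p)$.

**Assumption 2** *For each individual, the sets $\Omega_j$ can be totally ordered so that $Y(a)$ is nondecreasing in every coordinate.*

Assumption 1 holds in a factorial audit experiment. For dependent attributes generated by a structural model with independent finite-valued disturbances, the disturbances can serve as the $A_j$. In Assumption 2, the orders may differ between individuals. No monotonicity is required of the prediction.

**Definition 1** *A prediction is fair with respect to $K\subseteq[d]$ if, almost surely, $S(a)=S(a')$ for all profiles $a,a'$ that agree outside $K$ and satisfy $Y(a)=Y(a')$.*

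When $S=h(A)$ and $K$ is a single binary attribute, this is Definition 1 of CFPS conditional on the remaining attributes.

We use two measures of departure from fairness. Let $A^K$ be obtained from $A$ by independently redrawing the coordinates in $K$, and write $A^j=A^{\{j\}}$.

**Definition 2** *The unfairness with respect to $K$ is*
$$u(K)=\mathrm{pr}\{Y(A)=Y(A^K),\ S(A)\ne S(A^K)\}.$$
*The distance to fairness $e(K)$ is the minimum of $\mathrm{pr}\{S(A)\neq S'(A)\}$ over all predictions $S'$ that are fair with respect to $K$.*

Here $S'$ may depend on $U$, so $e(K)$ measures distance and does not describe a deployable correction. Write $u_j=u(\{j\})$.

**Lemma 1** *The function $e(K)$ is nondecreasing in $K$, and $e(K)^2\le u(K)\le 2e(K)$.*

If $A_j$ is binary and $h$ is monotone in it, then $u_j=2\mu_j(0)\mu_j(1)|\tau_j'|$, where
$$\tau_j'=\mathrm{pr}\{S(1)=1,Y(1)=Y(0)\}-\mathrm{pr}\{S(0)=1,Y(1)=Y(0)\}$$
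and the interventions act on $A_j$ only. This is the quantity that CFPS bounds when evaluating its Definition 2.

Table 1 illustrates the definitions for an insurer who uses only the first of two attributes. In the last two rows, the rule is fair for each attribute but unfair for the pair. Hence neither monotonicity nor the restriction to binary outcomes can be dropped.

Table 1: Two uniform binary attributes and the prediction $S(a)=a_1$.

| Outcome $Y(a)$ | Type | $u_1$ | $u_2$ | $u(\{1,2\})$ |
|---|---|---|---|---|
| $\max(a_1,a_2)$ | binary, monotone | $1/4$ | $0$ | $1/4$ |
| $a_1+a_2 \bmod 2$ | binary, not monotone | $0$ | $0$ | $1/4$ |
| $a_1+a_2$ | three-valued, monotone | $0$ | $0$ | $1/8$ |

## 3 EVALUATION AND SELECTION OF ATTRIBUTES

Proofs are in the supplementary material that follows the references.

### 3.1 BOUNDS ON JOINT UNFAIRNESS

Let $\mathcal V_j$ be the event that $Y(A)=Y(A^j)$ and $S(A)\ne S(A^j)$. Define
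$$N_K=\sum_{j\in K}\mathrm{pr}(\mathcal V_j\mid U,A),\qquad u_j(U)=\mathrm{pr}(\mathcal V_j\mid U),\qquad W_K=\sum_{j\in K}E\{u_j(U)^2\}.$$
Thus $N_K$ is a weighted count of the single changes that would treat a given person unfairly. For $K=[d]$ we abbreviate
$$N=N_{[d]},\qquad W=W_{[d]},\qquad I=E(N)=\sum_j u_j,\qquad V=u([d]).$$

**Theorem 1** *For every $K\subseteq[d]$,*
$$u(K)\le E\min\{N_K,\sqrt{8N_K}\}\le\sum_{j\in K}u_j .$$

The union bound therefore survives, even though the intermediate profiles may leave the stratum. Its constant is attained in the first row of Table 1. The square-root bound is an analogue of the inequality of Talagrand [1993]. Neither bound depends on $\mu$ or on the number of attribute values.

The next theorem improves on Theorem 1 when the individual contributions are small.

**Theorem 2** *For every $K\subseteq[d]$ and $0<t\le1$,*
$$e(K)^2\le 2E\min\{tN,\sqrt{2tN}\}+2W_K^{\,t/(6L)}. \tag{1}$$
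*For $K=[d]$, the left-hand side can be replaced by $V$.*

Choosing $t$ gives the counterpart of the Eldan–Gross inequality.

**Corollary 1** *If $V>0$ and $W<1$, then*
$$I\ge \frac{V\log(1/W)}{24L\log(4/V)},\qquad E\sqrt N\ge V\left\{\frac{\log(1/W)}{192L\log(4/V)}\right\}^{1/2}.$$

The factor $\log(4/V)$ is absent from the classical inequalities. Section 4 shows that it is necessary here.

### 3.2 WHICH ATTRIBUTES SHOULD BE PROTECTED

For the rest of this section, $S=h(A)$. The *sensitivity* of the rule to attribute $j$ is
$$b_j=\mathrm{pr}\{h(A)\ne h(A^j)\}.$$
It can be estimated by querying the rule, without outcome data.

**Theorem 3** *Let $B\ge1$ and $0<\varepsilon\le1/2$, and suppose that $I\le B$. Put*
$$\eta=B^{-1}(\varepsilon/2)^{48LB/\varepsilon^2},\qquad J=\{j:b_j>\eta\}.$$
*Then*
$$|J|\le(2/\varepsilon)^{100LB/\varepsilon^2}\qquad\text{and}\qquad e([d]\setminus J)\le\varepsilon .$$
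*In particular, $u(K)\le2\varepsilon$ for every set $K$ disjoint from $J$.*

This answers the question of Chouldechova and Roth in our setting. When the total unfairness is bounded, only a bounded list of attributes needs attention. No combination of the others, however many there are, is appreciably unfair. The same list serves for every monotone outcome with $I\le B$.

Friedgut's theorem cannot be applied to $h$ to obtain this result. The sum of the sensitivities can diverge while $I=0$, as happens when both $h$ and $Y$ are the majority vote.

Some bound on $I$ is needed. If $Y$ is constant and $h$ is the majority vote of uniform bits, then every $u_j$ tends to zero as $d$ grows, but no bounded list suffices.

### 3.3 THE COST OF PROTECTING EVERY ATTRIBUTE

One might hope to avoid choosing a list by protecting all attributes. The next result limits how well this can be done.

**Corollary 2** *If $d\ge2$ and $V>0$, then $I\ge V$ and*
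$$\max_j u_j\ge\frac{V}{72L\log(4/V)}\cdot\frac{\log d}{d}. \tag{2}$$
*Suppose that $h$ and all the outcome functions are nondecreasing for the same orders, and that $q=\mathrm{pr}(S=1)\in(0,1)$. Then*
$$V\ge q(1-q)\{\mathrm{pr}(Y=0\mid S=1)+\mathrm{pr}(Y=1\mid S=0)\}. \tag{3}$$

The right-hand side of (3) is computed from the confusion matrix. It is positive for every nonconstant rule that makes errors.

For particular rules the cost is much larger than (2). The majority vote of uniform bits has $\mathrm{pr}(N>0)=O(d^{-1/2})$. Theorem 1 and the Cauchy–Schwarz inequality then give $I\ge cV^2\sqrt d$ for an absolute constant $c>0$. For fixed $V$, a constant fraction of this rule's total sensitivity thus falls on the protected strata.

For additive rules, including the naive Bayes classifier examined in CFPS, the total $I$ need not be controlled.

**Corollary 3** *Let $h(a)=1\{\sum_j w_j(a_j)>0\}$ for real functions $w_j$. There is an absolute constant $C$ such that, for all $K$ and $0<t\le1$,*
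$$e(K)^2\le C\sqrt t+2\Big(\sum_{j\in K}u_j^2\Big)^{t/(12L)} .$$

For fixed $p$, such a rule is nearly fair for $K$ whenever the Euclidean norm of $(u_j)_{j\in K}$ is small, uniformly in $d$.

## 4 EXAMPLES

**The length of the list.** For ordinary counterfactual fairness with uniform bits, Friedgut's theorem gives a list of length $\exp\{O(B/\varepsilon)\}$, where $B$ bounds the total sensitivity. Principal stratification changes the power of $\varepsilon$.

**Theorem 4** *Let $0<p\le1/2$, $B\ge1$ and $0<\varepsilon\le1/80$. There are binary attributes with smallest probability $p$, a deterministic monotone outcome, and a monotone rule with $I\le B$, such that every $J$ with $e([d]\setminus J)\le\varepsilon$ satisfies*
$$|J|\ge\exp\{LB/(1600\varepsilon^2)\}.$$
*The same bound holds if one requires instead that $u(K)\le\varepsilon$ for all $K$ disjoint from $J$.*

In the construction, an applicant can qualify in many rare ways, and each way is subject to its own irrelevant requirement. Single changes reveal little of this. Removing one qualification preserves the outcome only for applicants who hold a second one, and this double occurrence produces the square. The same construction shows that the order $(\log d)/(Ld)$ in (2) is optimal.

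**The logarithm in Corollary 1.** Take $d\ge2$ uniform bits. Let $Y(a)=1$ if $a_1=1$ or $a_2=\cdots=a_d=1$, and let $Y(a)=0$ otherwise. Let $S(a)=1$ only at $(0,1,\dots,1)$. The only unfair single change is between this profile and $(1,\dots,1)$. Therefore
$$V=I=2^{-d},\qquad W=4^{-d},\qquad E\sqrt N=\sqrt2\,2^{-d}.$$
Hence $\log(4/V)$ cannot be replaced by a function of smaller order in either inequality of Corollary 1.

## 5 CONCLUSION

For a binary monotone outcome, fairness on the principal strata of single attributes controls fairness for all their combinations. Bounded total unfairness confines the problem to a bounded list of attributes, determined by the rule. An imperfect, nonconstant monotone rule cannot be fair for every attribute, and Corollary 2 gives the optimal order in $d$ of its largest violation.

The bounds are structural, and their constants are too large for numerical use. We have not closed the factor $\log(1/\varepsilon)$ between the exponents of Theorems 3 and 4. Table 1 shows that outcomes with three or more values will require further assumptions.

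## References

Michael Ben-Or and Nathan Linial. Collective coin flipping. *Advances in Computing Research*, 5, 1989.

Eric Blais, Ryan O'Donnell, and Karl Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.

[CFPS] Counterfactual fairness using principal stratification. Manuscript.

Yiming Chen. Mixing time under monotone censoring. With an appendix by Yuval Peres. arXiv:2609.16515, 2026.

Alexandra Chouldechova and Aaron Roth. A snapshot of the frontiers of fairness in machine learning. *Communications of the ACM*, 63(5), 2020.

Dario Cordero-Erausquin and Michel Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis*, 2012.

Jian Ding and Elchanan Mossel. Mixing under monotone censoring. *Electronic Communications in Probability*, 19, 2014.

Quentin Dubroff, Shivam Nadimpalli, and Bhargav Narayanan. A counterexample to a directed KKL inequality. arXiv preprint, 2022.

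Ronen Eldan and Renan Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. *Inventiones Mathematicae*, 230, 2022.

Yumou Fei and Renato Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685, 2025.

Constantine Frangakis and Donald Rubin. Principal stratification in causal inference. *Biometrics*, 58(1), 2002.

Ehud Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

Theodore Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

Jeff Kahn, Gil Kalai, and Nathan Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

Michael Kearns, Seth Neel, Aaron Roth, and Zhiwei Steven Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *ICML*, 2018.

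Nathan Keller, Elchanan Mossel, and Arnab Sen. Geometric influences II: Correlation inequalities and noise sensitivity. *Annales de l'IHP Probabilités et Statistiques*, 50, 2014.

Subhash Khot, Dor Minzer, and Muli Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM Journal on Computing*, 47, 2018.

Jon Kleinberg, Sendhil Mullainathan, and Manish Raghavan. Inherent trade-offs in the fair determination of risk scores. In *ITCS*, 2017.

Matt Kusner, Joshua Loftus, Chris Russell, and Ricardo Silva. Counterfactual fairness. In *NeurIPS*, 2017.

Michel Ledoux. A simple analytic proof of an inequality by P. Buser. *Proceedings of the American Mathematical Society*, 121, 1994.

Haoxuan Li, Zeyu Tang, Zhichao Jiang, Zhuangyan Fang, Yue Liu, Zhi Geng, and Kun Zhang. Fairness on principal stratum: A new perspective on counterfactual fairness. In *ICML*, 2025.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

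Ramesh Krishnan Pallavoor, Sofya Raskhodnikova, and Erik Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Structures & Algorithms*, 60, 2022.

Patrick Oliveira Santos, Raghavendra Tripathi, and Pierre Youssef. Log-Sobolev under random monotone censoring. arXiv:2606.09221, 2026.

Michel Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3, 1993.

## SUPPLEMENTARY MATERIAL

### A NOTATION AND STANDARD TOOLS

Fix a total order on each $\Omega_j$. Inner products and norms are taken under $\mu$. Let $E_j$ average over coordinate $j$, and let $E_K=\prod_{j\in K}E_j$. Define the noise operators
$$P_s=\prod_{j=1}^d\{e^{-s}\mathrm{Id}+(1-e^{-s})E_j\},\qquad Q_s=\prod_{j\in K}\{e^{-s}\mathrm{Id}+(1-e^{-s})E_j\}.$$
A superscript $-j$ means that factor $j$ is omitted. These operators are self-adjoint Markov operators, and they commute.

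For $x\in\Omega$ and $z\in\Omega_j$, let $x^{j\to z}$ be $x$ with coordinate $j$ set to $z$. Let $D_j\phi(x,z)$ be the value of $\phi$ at the higher of $x$ and $x^{j\to z}$, minus its value at the lower. Functions of $(x,z)$ are integrated under $\mu\otimes\mu_j$, and $E_z$ averages over $z$ only. The operator $P_s^{-j}$ acts on such functions with $x_j$ and $z$ held fixed.

Since $D_jE_j=0$,
$$D_jP_s\phi=e^{-s}P_s^{-j}D_j\phi, \tag{4}$$
and the same identity holds for $Q_s$ when $j\in K$. Since $\langle\phi,(\mathrm{Id}-E_j)\psi\rangle=\frac12E(D_j\phi\,D_j\psi)$,
$$\frac{d}{ds}\langle Q_s\phi,Q_s\psi\rangle=-\sum_{j\in K}E(D_jQ_s\phi\;D_jQ_s\psi). \tag{5}$$
In particular, if $0\le\phi\le1$, then
$$\int_0^\infty\sum_{j\in K}E(D_jQ_s\phi)^2\,ds=\|\phi\|_2^2-\|E_K\phi\|_2^2\le\mathrm{var}(\phi)\le\tfrac14. \tag{6}$$
For any random vector $X$ with independent coordinates and $0\le\phi\le1$, orthogonality gives
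$$\sum_j\mathrm{var}[E\{\phi(X)\mid X_j\}]\le\mathrm{var}\,\phi(X)\le\tfrac14. \tag{7}$$
Writing $\xi_-=\max(-\xi,0)$, we also have, for real $\xi,\zeta$,
$$-\xi\zeta\le\xi_-|\zeta|+\zeta_-|\xi|. \tag{8}$$

We use the General Hypercontractivity Theorem [O'Donnell, 2014, Chapter 10]. On a finite product space whose factors have all atoms at least $p$, let $r>2$ have conjugate exponent $r'$. Then $\|P_t\phi\|_2\le\|\phi\|_{r'}$ whenever
$$e^{-t}\le(r-1)^{-1/2}p^{1/2-1/r}.$$

For $0<t\le1$, put $\theta=t/(3L)<1/2$ and $r=2/(1-\theta)$. The condition becomes $t\ge\operatorname{artanh}\theta+\theta L/2$. It holds because $\operatorname{artanh}\theta\le1.1\theta$ and $L\ge\log2$. As $1/r'=\theta+(1-\theta)/2$, Hölder's inequality yields
$$\|P_t\phi\|_2^2\le\|\phi\|_1^{2\theta}\|\phi\|_2^{2(1-\theta)}. \tag{9}$$

### B TWO CORRELATION INEQUALITIES

For $f:\Omega\to\{0,1\}$, define
$$\delta_j^f=(D_jf)_-,\qquad M_f(x)=\sum_jE_z\delta_j^f(x,z),\qquad W_K^f=\sum_{j\in K}(E\delta_j^f)^2.$$
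These quantities count only the changes along which $f$ decreases.

**Lemma 2** *For $f,g:\Omega\to\{0,1\}$ and $0<t\le\infty$,*
$$\langle P_tf,P_tg\rangle-\langle f,g\rangle\le E\{\Phi_t(M_f)+\Phi_t(M_g)\},$$
*where $\Phi_t(v)=\min\{(1-e^{-2t})v/2,\ \sqrt{(1-e^{-t})v}\}$.*

*Proof.* We first bound the gradient of $P_sg$ pointwise. Fix $x$ and $s>0$, and put $\rho=e^{-s}$. Let $X$ have independent coordinates, where $X_j=x_j$ with probability $\rho$ and $X_j$ is otherwise drawn from $\mu_j$. Put $g_j(z)=E\{g(X)\mid X_j=z\}$. By (4),
$$\Gamma_j(x):=E_z\{D_jP_sg(x,z)\}^2=\rho^2E_z\{g_j(z)-g_j(x_j)\}^2.$$
Write the variance of $g_j(X_j)$ as half the mean squared difference of two independent copies. Keeping only the cases in which exactly one copy is redrawn gives
$$\mathrm{var}\,g_j(X_j)\ge\rho(1-\rho)E_z\{g_j(z)-g_j(x_j)\}^2.$$
Hence, by (7),
$$\sum_j\Gamma_j(x)\le\frac{e^{-s}}{4(1-e^{-s})}. \tag{10}$$

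By (5) with $K=[d]$ and by (8), the derivative of $\langle P_sf,P_sg\rangle$ is at most
$$\sum_jE\{(D_jP_sf)_-\,|D_jP_sg|\} \tag{11}$$
plus the same expression with $f$ and $g$ exchanged. By (4), $(D_jP_sf)_-\le e^{-s}P_s^{-j}\delta_j^f$. Self-adjointness therefore bounds (11) by $\sum_jE(\delta_j^fk_j)$, where
$$k_j=e^{-s}P_s^{-j}|D_jP_sg|.$$

We need two bounds on $k_j$. First, $k_j\le e^{-2s}$ by (4). Second, $P_s^{-j}\phi\le e^sP_s\phi$ for $\phi\ge0$, so Jensen's inequality and (10) give
$$\sum_jE_zk_j^2\le e^{-2s}\sum_jP_s^{-j}\Gamma_j\le e^{-s}P_s\sum_j\Gamma_j\le\frac{e^{-2s}}{4(1-e^{-s})}.$$
Since $\delta_j^f\in\{0,1\}$, these two bounds and the Cauchy–Schwarz inequality show that, at every $x$,
$$\sum_jE_z(\delta_j^fk_j)\le\min\Big\{e^{-2s}M_f,\ \frac{e^{-s}\sqrt{M_f}}{2\sqrt{1-e^{-s}}}\Big\}.$$
The integral of the right-hand side over $0<s<t$ is at most $\Phi_t(M_f)$. Average over $x$ and add the exchanged term. ∎

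For nondecreasing $f,g$ and $t=\infty$, Lemma 2 is the inequality of Harris [1960]. The next lemma shows that, after a little noise, fully averaging out weak coordinates can increase the correlation only slightly.

**Lemma 3** *For $f,g:\Omega\to\{0,1\}$, $0<t\le1$ and $\theta=t/(3L)$,*
$$\langle P_tE_Kf,P_tE_Kg\rangle-\langle P_tf,P_tg\rangle\le\tfrac14\{(W_K^f)^{\theta/2}+(W_K^g)^{\theta/2}\}.$$

*Proof.* Define
$$\alpha_f(s)=\sum_{j\in K}E\{(D_jP_tQ_sf)_-\}^2,\qquad\gamma_f(s)=\sum_{j\in K}E(D_jP_tQ_sf)^2,$$
and define $\alpha_g,\gamma_g$ likewise. By (5), (8) and Cauchy–Schwarz, the left-hand side of the lemma is at most
$$\int_0^\infty\big(\sqrt{\alpha_f\gamma_g}+\sqrt{\alpha_g\gamma_f}\big)\,ds .$$
By (6), $\int\gamma_f$ and $\int\gamma_g$ are at most $1/4$. By Cauchy–Schwarz in $s$ and symmetry, it suffices to prove
$$\int_0^\infty\alpha_f(s)\,ds\le\tfrac14(W_K^f)^\theta. \tag{12}$$

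For $j\in K$, put $\beta_j=(D_jQ_sf)_-$. Identity (4) gives
$$(D_jP_tQ_sf)_-\le e^{-t}P_t^{-j}\beta_j,\qquad\beta_j\le e^{-s}Q_s^{-j}\delta_j^f .$$
Let $m_j=E(\delta_j^f\mid x_j,z)$. The second inequality implies $E(\beta_j\mid x_j,z)\le e^{-s}m_j$. Every pair $(x_j,z)$ has probability at least $p^2$, so $\max m_j\le p^{-2}E\delta_j^f$. Consequently,
$$Em_j^2\le p^{-2}(E\delta_j^f)^2.$$

Apply (9) to $\beta_j$ in the coordinates other than $j$, for each fixed $(x_j,z)$. Then apply Hölder's inequality over $(j,x_j,z)$. This gives
$$\alpha_f(s)\le e^{-2t}\Big(\frac{e^{-2s}W_K^f}{p^2}\Big)^\theta\Big\{\sum_{j\in K}E(D_jQ_sf)^2\Big\}^{1-\theta}.$$
Hölder's inequality in $s$, together with (6), now yields
$$\int_0^\infty\alpha_f\,ds\le e^{-2t}\Big(\frac{W_K^f}{2p^2}\Big)^\theta4^{\theta-1}=\tfrac14e^{-2t}(2/p^2)^\theta(W_K^f)^\theta .$$
Since $(2/p^2)^\theta\le p^{-3\theta}=e^t$, inequality (12) follows. ∎

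### C PROOFS OF LEMMA 1 AND THEOREMS 1 AND 2

For a fixed individual $U$ and $y\in\{0,1\}$, put
$$f_y(a)=1\{Y(a)=y,S(a)=1\},\qquad g_y(a)=1\{Y(a)=y,S(a)=0\},$$
and let $F_y=E_Kf_y$ and $G_y=E_Kg_y$. Note that $f_yg_y=0$.

*Proof of Lemma 1.* Given $U$ and the coordinates outside $K$, the profiles $A$ and $A^K$ are independent and identically distributed. Under the same conditioning, a fair prediction is constant on each outcome class, and the closest one takes the more probable value of $S$ there. Hence
$$u(K)=2E\sum_yF_yG_y,\qquad e(K)=E\sum_y\min(F_y,G_y). \tag{13}$$
The two inequalities follow from Jensen's inequality and
$$\Big\{\sum_y\min(F_y,G_y)\Big\}^2\le2\sum_yF_yG_y\le2\sum_y\min(F_y,G_y).$$
Fairness for $K$ implies fairness for its subsets, so $e$ is nondecreasing. ∎

Assumption 2 enters through the following observation. For $y=1$, use the orders in which $Y$ is nondecreasing. For $y=0$, reverse them. In either case, raising a coordinate cannot leave the set $\{Y=y\}$. Thus $\delta_j^{f_y}+\delta_j^{g_y}$ is exactly the indicator that both profiles have outcome $y$ and their predictions differ. It follows that
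$$M_{f_y}+M_{g_y}=N\,1\{Y=y\},\qquad \max(W_K^{f_y},W_K^{g_y})\le W_K(U):=\sum_{j\in K}u_j(U)^2. \tag{14}$$

*Proof of Theorem 1.* Fix $U$ and the coordinates outside $K$. Apply Lemma 2 with $t=\infty$ on the coordinates in $K$, where the first identity of (14) holds with $N_K$ in place of $N$. Using $\sqrt v+\sqrt{v'}\le\sqrt{2(v+v')}$, we obtain
$$\sum_yF_yG_y\le E_K\min\{N_K/2,\sqrt{2N_K}\}.$$
Multiply by two, average, and use (13). ∎

*Proof of Theorem 2.* Fix $U$. Lemma 2 and (14) give
$$\sum_y\langle P_tf_y,P_tg_y\rangle\le E[\min\{tN,\sqrt{2tN}\}\mid U]. \tag{15}$$
Lemma 3 and (14) give
$$\sum_y\langle P_tF_y,P_tG_y\rangle\le\sum_y\langle P_tf_y,P_tg_y\rangle+W_K(U)^{t/(6L)}. \tag{16}$$
Put $H_y=\min(F_y,G_y)$. Because $P_t$ preserves order and means,
$$\sum_y\langle P_tF_y,P_tG_y\rangle\ge\sum_y\|P_tH_y\|_2^2\ge\sum_y\langle H_y,1\rangle^2\ge\tfrac12\Big(\sum_y\langle H_y,1\rangle\Big)^2. \tag{17}$$
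Combine (15)–(17) and average over $U$. By (13) and convexity, the mean of the last expression in (17) is at least $e(K)^2/2$. By concavity, the mean of the last term in (16) is at most $W_K^{t/(6L)}$. This proves (1).

If $K=[d]$, then $F_y$ and $G_y$ are constant on $\Omega$. The left-hand side of (16) then has mean exactly $V/2$, which proves the last assertion. ∎

### D PROOFS OF THEOREM 3 AND THE COROLLARIES

Let $c_j=\mathrm{pr}\{Y(A)\ne Y(A^j)\}$. For fixed $U$, put $\pi_j(z)=E\{Y(A)\mid U,A_j=z\}$. By monotonicity, the conditional version of $c_j$ equals $E|\pi_j(z)-\pi_j(z')|$ for independent $z,z'\sim\mu_j$. Its square is at most $2\,\mathrm{var}(\pi_j)$. Thus (7) and Jensen's inequality give
$$\sum_jc_j^2\le\tfrac12. \tag{18}$$
When $S=h(A)$, the definitions also give
$$u_j(U)\le b_j\le u_j+c_j,\qquad\text{and hence}\qquad W_K\le\sum_{j\in K}b_ju_j. \tag{19}$$

*Proof of Theorem 3.* Let $K=[d]\setminus J$ and $t=\varepsilon^2/(4B)$. By (19), $W_K\le\eta B=(\varepsilon/2)^{12L/t}$. Theorem 2 gives
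$$e(K)^2\le2tB+2(\varepsilon/2)^2=\varepsilon^2 .$$
The bound on $u$ for subsets of $K$ follows from Lemma 1.

By (19), each $j\in J$ has $u_j>\eta/2$ or $c_j>\eta/2$. By (18) and $\eta\le1/B$,
$$|J|\le\frac{2B}\eta+\frac2{\eta^2}\le\frac4{\eta^2}=4B^2(2/\varepsilon)^{96LB/\varepsilon^2}.$$
Finally, $(2/\varepsilon)^{4LB/\varepsilon^2}\ge4^{11B}\ge4B^2$. ∎

*Proof of Corollary 1.* Theorem 1 gives $I>0$, so $W>0$. Put $t=6L\log(4/V)/\log(1/W)$. We claim that
$$E\min\{tN,\sqrt{2tN}\}\ge V/4.$$
For $t\le1$, this follows from Theorem 2, because $2W^{t/(6L)}=V/2$. For $t>1$, it follows from Theorem 1. Hence $I\ge V/(4t)$ and $E\sqrt N\ge V/\sqrt{32t}$, as stated. ∎

*Proof of Corollary 2.* Theorem 1 gives $I\ge V$. Let $u_*=\max_ju_j$. If $u_*>(\log d)/(5d)$, then (2) is immediate. Otherwise, the inequality $\log d\le(6/e)d^{1/6}$ gives $u_*\sqrt d\le d^{-1/3}/2$. By (18) and (19),
$$W\le\sum_ju_j(u_j+c_j)\le du_*^2+u_*\sqrt d\le d^{-1/3}.$$
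Corollary 1 and $I\le du_*$ now give (2).

For (3), put $\alpha=\mathrm{pr}(Y=1\mid S=1,U)$ and $\beta=\mathrm{pr}(Y=1\mid S=0,U)$. Harris's inequality gives $0\le\alpha-\beta\le1$. By (13),
$$V=2q(1-q)E\{\alpha\beta+(1-\alpha)(1-\beta)\}.$$
Moreover,
$$2\{\alpha\beta+(1-\alpha)(1-\beta)\}=1-(\alpha-\beta)^2+(\alpha+\beta-1)^2\ge1-\alpha+\beta .$$
Since $h(A)$ is independent of $U$, we have $E(1-\alpha)=\mathrm{pr}(Y=0\mid S=1)$ and $E\beta=\mathrm{pr}(Y=1\mid S=0)$. ∎

*Proof of Corollary 3.* We use the following theorem of Blais et al. [2010]. Under any product law, redrawing each coordinate independently with probability $\delta$ changes an additive threshold rule with probability at most $C_0\sqrt\delta$, where $C_0$ is an absolute constant. Taking $\delta=1-e^{-2t}$ gives
$$\sum_y\langle P_tf_y,P_tg_y\rangle\le\langle h,P_{2t}(1-h)\rangle\le\tfrac12C_0\sqrt{2t}.$$
Use this bound in place of (15) in the proof of Theorem 2.

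The rule $h$ is monotone when each $\Omega_j$ is ordered by $w_j$, so the proof of (18) gives $\sum_jb_j^2\le1/2$. By (19) and Cauchy–Schwarz, $W_K\le(\sum_{j\in K}u_j^2)^{1/2}$. The result follows. ∎

### E PROOF OF THEOREM 4

The construction adds one selector bit to each block of the tribes function [Ben-Or and Linial, 1989]. Related functions refute the directed KKL inequality [Dubroff et al., 2022].

*Parameters.* Put
$$\kappa=10\varepsilon\le1/8,\qquad w=\lfloor B/(4\kappa^2)\rfloor,\qquad m=\lfloor\kappa p^{-w}\rfloor .$$
Then $w\ge16$ and $w\ge B/(8\kappa^2)$, so $\kappa\ge(8w)^{-1/2}$. Also $p^{-w/2}\ge2^{w/2}\ge4\sqrt{8w}$. Hence $\kappa p^{-w}\ge4p^{-w/2}$, and
$$m\ge2p^{-w/2},\qquad\kappa/2\le mp^w\le\kappa .$$

*Construction.* For $k\le m$, take $w$ Bernoulli($p$) attributes $x_{k1},\dots,x_{kw}$ and one uniform bit $v_k$, all independent. Set
$$T_k=\prod_{i=1}^wx_{ki},\qquad Y=\max_kT_k,\qquad S=\max_kT_kv_k .$$

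*Total unfairness.* The unfairness for $v_k$ is at most $p^w/2$. A change of $x_{ki}$ is unfair only if it changes $T_k$ and some other $T_l$ equals one. These two events are independent, with probabilities at most $2p^w$ and $\kappa$. Therefore
$$I\le mp^w/2+2mwp^w\kappa\le\kappa/2+2w\kappa^2\le B .$$

*Short lists fail.* Suppose that $|J|\le m/2$. Let $K$ consist of the bits $v_k$ outside $J$, so that $|K|\ge m/2$. Consider the event that exactly one $T_k$ equals one and its bit $v_k$ belongs to $K$. This event is determined by the coordinates outside $K$, and its probability is at least
$$|K|p^w(1-\kappa)\ge7\kappa/32 .$$
On this event $Y=1$ and $S=v_k$, so $F_1=G_1=1/2$. By (13), both $e(K)$ and $u(K)$ are at least $7\kappa/64>\varepsilon$. Lemma 1 then gives $e([d]\setminus J)>\varepsilon$.

Every list that meets either requirement of the theorem must therefore satisfy
$$|J|>m/2\ge p^{-w/2}\ge\exp\{LB/(16\kappa^2)\}=\exp\{LB/(1600\varepsilon^2)\}. \qquad ∎$$

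To see that the order in (2) is optimal, fix $\varepsilon$ and let $B$ grow in this construction. Lemma 1 gives $V\ge e([d])^2>\varepsilon^2$. Since $d=m(w+1)$ and $w\le2(\log d)/L$, we have
$$\max_ju_j\le p^w\le\frac{w+1}{d}=O\Big(\frac{\log d}{Ld}\Big).$$
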